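# Solving Designed Random Systems of Quadratic Equations Stably and in Nearly Linear Time near the Information-Theoretic Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

Recovering every $x\in\mathbb R^n$ from the magnitudes $|a_i^*x|$, $i=1,\dots,m$, requires $m\ge 2n-1$. Recovering every $x\in\mathbb C^n$ requires $m\ge(4-o(1))n$. We show that both limits can be approached by a fast and stable algorithm when the measurement vectors may be designed. For each fixed $\varepsilon>0$ and large $n$, we construct a random design with $(2+\varepsilon)n$ real or $(4+\varepsilon)n$ complex measurements. With high probability, a randomized spectral method followed by a tanh Wirtinger flow recovers every signal from this design in $n\,\mathrm{polylog}\,n$ arithmetic operations per digit of accuracy. Under arbitrary additive noise on the magnitudes, the error is at most a constant times the root mean square noise. Half as many measurements suffice for a signal fixed in advance. In the real case, $(1+\varepsilon)n$ measurements also suffice to list all solutions of every system, with the same speed and stability. The measurement vectors are not independent, but in a slower version of the design they are standard Gaussian and dependent only within groups of bounded size. All constants depend only on $\varepsilon$, and we do not estimate them.

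## 1 Introduction

Phase retrieval is the problem of reconstructing a signal $x$ from data
$$y_i\approx|a_i^*x|,\qquad i=1,\dots,m .$$
In crystallography and imaging the data to parameter ratio $m/n$ is often small, so one wants to know how small it can be. Without regard to computation, the answer is known. To determine every real signal, $2n-1$ measurements are necessary and generically sufficient [BCE06]. For every complex signal, $4n-4$ suffice [CEHV15] and $4n-O(\log n)$ are necessary [HMW13]. For almost every signal, the numbers are $n+1$ in the real case [BCE06] and $2n$ in the complex case [Xu26].

Existing algorithms fall into two classes. The first works with independent Gaussian vectors. PhaseLift [CL14] and the truncated and reweighted flows [CC15, WGSC17] are proved to succeed when $m\ge Cn$ for a large constant $C$. Luo and Zhang [LZ19] introduced tanh weights and observed recovery of a fixed real signal at ratios between $1.5$ and $2$, but their proofs also need a large ratio. For a fixed signal, message passing reaches the ratio $1.13$ in the real case [BKM+19, CSX26], and its threshold in the complex case is about $2.03$ [MLKZ20]. In the real case it is optimal among first order methods with a bounded number of steps [CMW20]. Lattice reduction recovers a fixed real signal from $n+1$ measurements, but is only known to tolerate exponentially small noise [AHSS17, SZB21]. Real Gaussian designs are stable for all signals at any ratio above $2$ [BCMN14], but that result comes with no algorithm.

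The second class designs the measurements together with the algorithm. Polarization recovers all signals from $O(n)$ noiseless measurements, and its stability theorem uses $O(n\log n)$ [ABFM14]. Algebraic designs use $6n-3$ [BH17] or $5n-6$ [Kec18] complex measurements, with stability bounds that depend on the dimension. Local correlation measurements give nearly linear time for signals that satisfy a flatness condition [IVW16]. Spatial coupling attains Bayes-optimal error for a random real signal that is independent of the design [CHV24]. To our knowledge, no earlier method recovers all signals in polynomial time, with dimension-free stability, at ratios approaching $2$ or $4$.

We follow the second route. Our contributions are as follows, for fixed $\varepsilon>0$, large $n$, and with high probability over our design.

1) We recover **every** signal from $(2+\varepsilon)n$ real or $(4+\varepsilon)n$ complex measurements, in nearly linear time. The noise amplification does not depend on $n$, even for adversarial noise.

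2) We obtain the same guarantee for a **fixed** signal from $(1+\varepsilon)n$ real or $(2+\varepsilon)n$ complex measurements. More generally, $n+s+\varepsilon n$ real measurements recover all signals in a fixed $s$-dimensional subspace that is unknown to the algorithm. No real design does this with fewer than $n+s-1$.

3) We solve **every** real system with $(1+\varepsilon)n$ equations. The solution need not be unique in this range, and the algorithm returns a list of bounded size that approximates all solutions stably.

The design is a concatenation, in the sense of coding theory. Small groups of equations are solved by brute force, and each group confines a few linear functionals of $x$ to a small subspace. These constraints are linear, so a spectral method can combine them. The idea of pruning such constraints down to bounded dimension comes from subspace designs in list decoding [GX13, GK16]. We need a version over $\mathbb R$ and $\mathbb C$ with a constant spectral gap.

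Section 2 presents the design, the algorithm and the main theorems. Section 3 contains the convergence analysis, and Section 4 concludes. Longer proofs are in the appendices.

## 2 Grouped Measurements and Tanh Wirtinger Flow

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$, and let $\beta=\dim_{\mathbb R}\mathbb F$. The design matrix $A\in\mathbb F^{m\times n}$ has rows $a_i^*$. The data $y\in\mathbb R^m$ are arbitrary. We assume $y\ge0$, since replacing negative entries by zero only reduces the noise. Put
$$\operatorname{res}(z)=\frac{\|\,|Az|-y\|}{\sqrt m},\qquad \bar y=\frac{\|y\|}{\sqrt m},\qquad \operatorname{dist}(z,x)=\min_{\omega\in\mathbb F,\,|\omega|=1}\|z-\omega x\| .$$
For the true signal, $\operatorname{res}(x)$ is the root mean square noise. The distance to a set is the Euclidean or Frobenius distance. We write $\operatorname{sgn}u=u/|u|$, with $\operatorname{sgn}0=1$.

Fix $\varepsilon\in(0,1]$. Constants $c,C>0$, including those in $O(\cdot)$, depend only on $\varepsilon$. Constants $C_\delta$ may also depend on $\delta$. We count arithmetic operations on real numbers, including square roots, $\tanh$ and Gaussian sampling.

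**The design.** Set
$$r=\lceil 42/\varepsilon\rceil,\qquad d=r^2(r-2),\qquad b=\beta r^3 .$$
A group consists of $b$ equations in $d$ unknowns. This is too few for uniqueness, but it confines the solutions to a small subspace.

**Lemma 1.** *There is an injective $B\in\mathbb F^{b\times d}$ with unit rows and the following properties.*

*(i) For each $u\in\mathbb R^b$, the solutions of $|Bv|=u$ span a subspace of dimension at most $r$.*

*(ii) For each $\delta\in(0,1)$ there is a rule that computes from $u\in\mathbb R^b_{\ge0}$, in $C_\delta$ operations, a subspace $V(u)\subset\mathbb F^d$ of dimension at most $r$ such that*
$$\operatorname{dist}(v,V(u))\le C\delta\|v\|+C_\delta\|\,|Bv|-u\|\qquad\text{for all }v\in\mathbb F^d .$$
*If $\mathbb F=\mathbb R$, then $C_\delta$ can be taken independent of $\delta$.*

The proof is in Appendix A. Let $m=Jb$ and $N=Jd$. Split a random matrix $G\in\mathbb F^{N\times n}$ into blocks $G_1,\dots,G_J$ of $d$ rows each, and define
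$$A=\begin{bmatrix}BG_1\\ \vdots\\ BG_J\end{bmatrix}.$$
The $i$th row of $G$ is $g_i^*\Phi_i$, where the $g_i$ are independent standard Gaussian vectors over $\mathbb F$. There are two choices for $\Phi_i$.

* **Dense design.** Take $\Phi_i=I_n$. Each $a_i$ is then standard Gaussian, and different groups are independent. A product with $G$ or $G^*$ costs $O(n^2)$.
* **Fast design.** Let $p=\lceil\log^4n\rceil$, and let $\Gamma\in\mathbb R^{p\times n}$ have independent $\mathcal N(0,1/p)$ entries. Let $N'$ be the least power of two with $N'\ge N$. Let $H\in\{\pm1\}^{N'\times n}$, with rows $H_i$, consist of $n$ columns of the Walsh–Hadamard matrix. (We have $N\ge n$ under (2) below.) Take $\Phi_i=\Gamma\operatorname{diag}(H_i)$. A product with $G$ or $G^*$ takes $p$ Hadamard transforms and costs $O(n\log^5n)$.

**The initialization.** Let $y^{(j)}$ be the data of group $j$, and let $\Pi_j$ be the orthogonal projector onto $V(y^{(j)})^\perp$. Any solution $x$ makes each $\Pi_jG_jx$ small. We therefore look at the bottom of the spectrum of
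$$M=\frac1J\sum_{j=1}^JG_j^*\Pi_jG_j .$$
This is a spectral method with a matrix weight for each group, in place of a scalar weight for each measurement.

**The flow.** As in [LZ19], we weight each equation through a tanh of its relative residual. Our particular weight is the derivative of a log-cosh loss:
$$\nabla\ell_y(z)=\frac1m\sum_{i=1}^m\psi(|a_i^*z|,y_i)\operatorname{sgn}(a_i^*z)\,a_i,\qquad \psi(u,y)=\lambda y\tanh\frac{u-y}{\lambda y},\qquad\psi(u,0)=0 .\tag{1}$$
The bound $|\psi|\le\lambda y$ limits the harm done by an equation whose estimated phase is wrong. The constants $\kappa,\Lambda,\lambda,\mu,\delta$ depend only on $\varepsilon$ and are fixed in Section 3.

> **Algorithm 1. Grouped tanh Wirtinger flow**
>
> **Input:** the design, the data $y$, and a number of steps $T\ge1$.
>
> **Initialization:**
> 1. Compute $\Pi_1,\dots,\Pi_J$ by Lemma 1.
> 2. Draw a standard Gaussian $\Omega\in\mathbb F^{n\times d}$. Let $W$ be the range of $(I-M/2\Lambda)^{T_0}\Omega$, where $T_0=\lceil C\log(n/\delta)\rceil$.
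> 3. Let $\mathcal G$ be a grid of at most $C_\delta$ points of $W$ that contains $0$ and is a $\delta\bar y$-net of the ball of radius $2\bar y/\kappa^2$ in $W$. Let $z_0$ minimize $\operatorname{res}$ over $\mathcal G$.
>
> **Refinement:** $z_{t+1}=z_t-\mu\nabla\ell_y(z_t)$ for $0\le t<T$.
>
> **Output:** whichever of $z_0$ and $z_T$ has the smaller residual.

**Theorem 2.** *Let $n\ge n_0(\varepsilon)$. Let $\mathcal X\subset\mathbb F^n$ be a subspace of dimension $s\ge1$, fixed before the design is drawn. Let $m$ be a multiple of $b$ with*
$$\beta(n+s)+\varepsilon n\le m\le 6n .\tag{2}$$
*For either design, with probability at least $1-n^{-10}$, we have $\|A\|\le C\sqrt m$ and the following holds. For every $y$ and $T$, with probability at least $1-n^{-10}$ over $\Omega$, the output $\hat x$ of Algorithm 1 satisfies*
$$\operatorname{dist}(\hat x,x)\le C\operatorname{res}(x)+Ce^{-cT}\|x\|\qquad\text{for all }x\in\mathcal X .$$
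*The algorithm does not use $\mathcal X$. It takes $O(n^2(\log n+T))$ operations for the dense design and $O(n\log^5n\,(\log n+T))$ for the fast design.*

The choice $\mathcal X=\mathbb F^n$ gives all signals at ratio $2\beta+\varepsilon$. The choice $s=1$ gives a fixed signal at ratio $\beta+\varepsilon+o(1)$. At that ratio the next theorem covers all real signals.

**Theorem 3.** *Let $\mathbb F=\mathbb R$, and suppose the hypotheses of Theorem 2 hold with $s=1$. For either design, with probability at least $1-n^{-10}$, the following holds. For every $y$ and $T\geq 1$, a randomized algorithm with the running time of Theorem 2 returns a list $\mathcal L$ of at most $C$ vectors. With probability at least $1-n^{-10}$,*
$$\min_{z\in\mathcal L}\|z-x\|\le C\operatorname{res}(x)+Ce^{-T}\|x\|\qquad\text{for all }x\in\mathbb R^n .$$

The lower bounds quoted in Section 1 show that the leading term of (2) is optimal at $s=1$ and $s=n$. In the real case it is optimal for every $s$, by a variant of the argument of [BCE06].

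**Proposition 4.** *Let $A\in\mathbb R^{m\times n}$ be arbitrary. Suppose every $x$ in a subspace $\mathcal X$ of dimension $s\ge1$ is determined up to sign, among all vectors of $\mathbb R^n$, by $|Ax|$. Then $m\ge n+s-1$.*

*Proof.* Taking $x=0$ shows that $A$ is injective, which settles $s=1$. Suppose $s\ge2$ and $m\le n+s-2$. Choose a set $S$ of $s-1$ rows that are linearly independent on $\mathcal X$. At most $n-1$ rows remain, so they annihilate some $v\ne0$. The affine line $\{x\in\mathcal X:A_Sx=A_Sv\}$ contains a point $x\ne v$. Then $z=x-2v$ satisfies $|Az|=|Ax|$ and $z\neq\pm x$. ∎

## 3 Convergence Analysis of the Grouped Tanh Wirtinger Flow

The analysis uses the design only through the following proposition, which is proved in Appendix B.

**Proposition 5.** *There are constants $0<\kappa\le1\le\Lambda$ such that, under the hypotheses of Theorem 2, the following hold with probability at least $1-n^{-10}$.*

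*(a) $\|A\|\le\Lambda\sqrt m$ and $\|G\|^2\le\Lambda J$.*

*(b) For all $x\in\mathcal X$ and $z\in\mathbb F^n$ there is a set $I$ of at least $\kappa m$ indices such that each $i\in I$ satisfies*
$$|a_i^*w|\le\Lambda\|w\|\quad\text{for all }w\in\operatorname{span}(x,z),$$
$$\big||a_i^*z|^2-|a_i^*x|^2\big|\ge\kappa\Lambda\operatorname{dist}(z,x)\,(\|z\|+\|x\|).$$

*(c) For all $Q\in\mathbb F^{n\times d}$ with orthonormal columns, and all orthogonal projectors $\Pi_j$ on $\mathbb F^d$ with kernels of dimension at most $r$,*
$$\frac1J\sum_j\|\Pi_jG_jQ\|_F^2\ge\kappa d .$$

We work on this event from now on. Let $x\in\mathcal X$ and $t_i=|a_i^*z|-|a_i^*x|$. If $\operatorname{dist}(z,x)>0$, factoring the difference of squares in (b) gives
$$\kappa\operatorname{dist}(z,x)\le|t_i|\le\Lambda\operatorname{dist}(z,x),\qquad |a_i^*z|+|a_i^*x|\ge\kappa\|x\|\qquad(i\in I).\tag{3}$$
Together with (a), this yields
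$$\kappa^2\operatorname{dist}(z,x)\le\frac{\|\,|Az|-|Ax|\,\|}{\sqrt m}\le\Lambda\operatorname{dist}(z,x).\tag{4}$$
So choosing a candidate by its residual loses only a constant factor:
$$\operatorname{res}(z)\le\operatorname{res}(z')\quad\Longrightarrow\quad\kappa^2\operatorname{dist}(z,x)\le\Lambda\operatorname{dist}(z',x)+2\operatorname{res}(x).\tag{5}$$

We next verify the regularity condition of [CLS15]. Set
$$\lambda=\frac{\kappa^3}{8\Lambda^2},\qquad\rho=\frac{\lambda\kappa}{4\Lambda},\qquad\mu=\frac{\kappa^3}{2\Lambda^4},\qquad\gamma=\frac{\kappa^6}{8\Lambda^4}.$$
Multiply $x$ by a unimodular scalar so that $h=z-x$ has norm $\operatorname{dist}(z,x)$.

**Proposition 6 (curvature).** *If $x\in\mathcal X$ and $\|h\|\le\rho\|x\|$, then $\operatorname{Re}\,h^*\nabla\ell_{|Ax|}(z)\ge\frac12\kappa^3\|h\|^2$.*

**Proposition 7 (smoothness).** *For all $x$ and $z$,*
$$\|\nabla\ell_{|Ax|}(z)\|\le\Lambda^2\|h\|,\qquad\|\nabla\ell_y(z)-\nabla\ell_{|Ax|}(z)\|\le3\Lambda\operatorname{res}(x).$$

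Both are proved in Appendix C.

**Theorem 8.** *If $x\in\mathcal X$ and $\operatorname{dist}(z,x)\le\rho\|x\|$, then*
$$\operatorname{dist}(z-\mu\nabla\ell_y(z),x)\le(1-\gamma)\operatorname{dist}(z,x)+2\operatorname{res}(x).$$

*Proof.* The two propositions give
$$\|h-\mu\nabla\ell_{|Ax|}(z)\|^2\le(1-\mu\kappa^3+\mu^2\Lambda^4)\|h\|^2=(1-2\gamma)\|h\|^2 .$$
Replacing $|Ax|$ by $y$ changes the step by at most $3\mu\Lambda\operatorname{res}(x)\le2\operatorname{res}(x)$. ∎

### 3.1 Initialization via matrix weighted spectral method

The initialization captures all approximate solutions at once, including those outside $\mathcal X$.

**Theorem 9.** *On the event of Proposition 5, fix $y$ and $\delta\in(0,1)$. With probability at least $1-n^{-11}$ over $\Omega$, every $x\in\mathbb F^n$ satisfies*
$$\operatorname{dist}(x,W)\le C\delta\|x\|+C_\delta\operatorname{res}(x).$$
*If $\mathbb F=\mathbb R$, this $C_\delta$ does not depend on $\delta$. A bound of the same form holds for $\operatorname{dist}(x,\mathcal G)$.*

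The proof is in Appendix D. Theorem 3 is deduced from it in Appendix E.

*Proof of Theorem 2.* Let $x\in\mathcal X$. Theorem 9 and (5) give
$$\operatorname{dist}(z_0,x)\le C\delta\|x\|+C_\delta\operatorname{res}(x),$$
with $C$ independent of $\delta$. Fix $\delta$ so that $C\delta\le\rho/2$, and put $c_0=\frac\rho2\min(1/C_\delta,\gamma)$.

Suppose $\operatorname{res}(x)\le c_0\|x\|$. Then $\operatorname{dist}(z_0,x)\le\rho\|x\|$, and by Theorem 8 all iterates obey the same bound. Hence
$$\operatorname{dist}(z_T,x)\le(1-\gamma)^T\|x\|+2\operatorname{res}(x)/\gamma .$$
If instead $\operatorname{res}(x)>c_0\|x\|$, then already $\operatorname{dist}(z_0,x)\le C\operatorname{res}(x)$. In both cases (5) transfers the bound to $\hat x$.

The algorithm uses $O(\log n+T)$ products with $G$ or $G^*$, and $O(n(\log n+T))$ other operations. ∎

## 4 Concluding Remarks

For the designs studied here, nearly linear time and dimension-free stability cost only $\varepsilon n$ measurements beyond what uniqueness requires. The dense design differs from the usual Gaussian model only through dependence inside groups of bounded size. That change is enough to pass below the message passing thresholds of the independent model.

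We prove nothing new about independent Gaussian vectors or Fourier measurements. Our constants come from compactness arguments, and the searches inside a group and inside $W$ take time at least exponential in $1/\varepsilon$. We therefore make no practical claim and report no experiments. It remains open to obtain good dependence on $\varepsilon$, to tolerate gross outliers at these ratios, and to find a deterministic design.

## Appendix A. Proof of Lemma 1: the local subspaces

Dimensions of semialgebraic sets are real dimensions. We use two standard facts [BCR98]. Semialgebraic images and closures do not increase dimension. The dimension of a semialgebraic family is at most that of its base plus that of its largest fiber.

### A.1 Choice of $B$

Our parameters satisfy
$$br-\beta d(r+1)=\beta(r^3+2r^2)>(r+1)^2.\tag{6}$$
Write $B_i$ for the rows of $B$. Fix $Q\in\mathbb F^{d\times(r+1)}$ of full column rank. The map $B_i\mapsto B_iQ$ is onto $\mathbb F^{r+1}$, and the vectors whose entries all have the same modulus form a set of codimension $r$. Consider the pairs $(Q,B)$ for which $Q$ has full column rank and all columns of $|BQ|$ agree. They form a set of dimension at most
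$$\beta d(r+1)+b(\beta d-r)<\beta bd .$$
Thus (i) holds for almost every $B$.

In the real case we need one more condition. For $\Sigma\in\{\pm1\}^{b\times(r+1)}$ and an invertible $L\in\mathbb R^{(r+1)\times(r+1)}$, form the tuple of unit rows $(\Sigma_iL/\|\Sigma_iL\|)_{i\le b}$. Let $\mathcal U$ be the closure of the set of these tuples. It is compact and has dimension at most $(r+1)^2$. The same count and (6) show that almost every $B$ has the following property:

> (∗) There is no $Q$ of rank $r+1$ and no $(e_i)\in\mathcal U$ with $B_iQ\in\mathbb Re_i$ for all $i$.

Fix an injective $B$ with these properties and normalize its rows. Normalization preserves the properties.

### A.2 The rule in the complex case

The set $Y=\{|Bv|:\|Bv\|=1\}$ is compact. For $u_0\in Y$, let $V_{u_0}$ be the span of the solutions of $|Bv|=u_0$. By compactness there is $\tau(u_0)>0$ such that
$$\|Bv\|=1,\quad\|\,|Bv|-u_0\|<2\tau(u_0)\quad\Longrightarrow\quad\operatorname{dist}(v,V_{u_0})\le\delta\|v\| .$$
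Cover $Y$ by finitely many balls with centers $u_0$ and radii $\tau(u_0)/2$. Let $\tau\le1$ be a positive lower bound for $\tau(u_0)$ over these centers.

Given $u\neq 0$, look for a center with $\|u/\|u\|-u_0\|<\tau(u_0)$, and return $V_{u_0}$. If there is none, or if $u=0$, return $\{0\}$.

Suppose $\|\,|Bv|-u\|<\tau\|Bv\|/4$. Then the normalizations of $|Bv|$ and $u$ are within $\tau/2$ of each other. A center is therefore found, and whichever one is found gives $\operatorname{dist}(v,V(u))\le\delta\|v\|$. In the opposite case,
$$\operatorname{dist}(v,V(u))\le\|v\|\le C_\delta\|\,|Bv|-u\| .$$

### A.3 The rule in the real case

Put $V(0)=\{0\}$. For $u\ne0$ and $\omega\in\{\pm1\}^b$, define
$$v_\omega=B^+(\omega\circ u),\qquad\tau_\omega=\|Bv_\omega-\omega\circ u\|+\delta\|u\|,\qquad k_\omega=v_\omega/\tau_\omega .$$
Here $B^+$ is the pseudoinverse and $\circ$ is the entrywise product. Select $r$ of the vectors $k_\omega$ in turn, each time taking one farthest from the span of those already selected. Let $V(u)$ be their span.

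We claim that $\Delta=\max_\omega\operatorname{dist}(k_\omega,V(u))$ is bounded uniformly in $u$ and $\delta$. Suppose that $\Delta\to\infty$ along a sequence. Make one more selection, and factor the matrix of the $r+1$ selected vectors as $QU$, with $Q$ having orthonormal columns and $U$ upper triangular. The selection rule gives $|U_{ij}|\le U_{ii}$ and $U_{ii}\ge\Delta$. Hence $\|U^{-1}\|\le C/\Delta$.

Let the columns of $\Sigma$ be the selected sign patterns, and let $D$ be the diagonal matrix of their $\tau_\omega$. The columns of $BQU-\operatorname{diag}(u)\Sigma D^{-1}$ have norm at most $1$. Therefore
$$BQ=\operatorname{diag}(u)\,\Sigma L+O(1/\Delta),\qquad L=D^{-1}U^{-1}.$$
So each row $B_iQ$ is within $O(1/\Delta)$ of the line spanned by $\Sigma_iL$. Pass to a subsequence along which $Q$ and the unit vectors $\Sigma_iL/\|\Sigma_iL\|$ converge. The limit contradicts (∗), which proves the claim.

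Now take any $v$. Put $\omega=\operatorname{sgn}(Bv)$ and $e=\|\,|Bv|-u\|$. Then $\|v-v_\omega\|\le Ce$ and $\tau_\omega\le e+\delta\|u\|$. Since $\|u\|\le\|Bv\|+e$,
$$\operatorname{dist}(v,V(u))\le Ce+\Delta\tau_\omega\le Ce+C\delta\|v\| .\qquad∎$$

## Appendix B. Proof of Proposition 5: the properties of the design

### B.1 The matrix $G$

**Lemma 10.** *For either design and large $n$, the following hold with probability at least $1-n^{-15}$.*

*(i) For every subspace $E\subset\mathbb F^n$ of dimension at most $d$, all but $J/r$ of the indices $i\le N$ satisfy $\|\Phi_iw\|\ge\|w\|/2$ for all $w\in E$.*

*(ii) $\|G\|^2\le C_0J$ for a constant $C_0$.*

*Proof.* For the dense design, (i) is trivial and (ii) is the standard bound for a Gaussian matrix. Consider the fast design. With probability $1-O(ne^{-cp})$, every column $\Gamma_l$ has norm at most $2$, and $\|\Gamma\|\le3\sqrt{n/p}$. The columns of $H$ are orthogonal. So every $p\times n$ matrix $\Theta$ with columns $\Theta_l$ satisfies
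$$\frac1{N'}\sum_{i\le N'}\|\Theta\operatorname{diag}(H_i)w\|^2=\sum_l w_l^2\|\Theta_l\|^2\qquad(w\in\mathbb R^n).\tag{7}$$

(i) We use a chaining argument of the kind in [CN22]. For real $w$, put
$$f(w)=\frac1{N'}\sum_{i\le N'}\big|\|\Phi_iw\|-1\big| .$$
We show that $f\le C/\sqrt{\log n}$ on the unit sphere. By (7), $f$ is $2$-Lipschitz when the columns of $\Gamma$ have norm at most $2$. It therefore suffices to treat $w\in n^{-1}\mathbb Z^n$ with $|\|w\|-1|\le n^{-1/2}$.

Order the coordinates of such a $w$ by decreasing modulus, and let $S_t$ consist of the first $\min(n,2^t-1)$ of them. Define
$$f_t(w)=\mathbb E[f(w)\mid\Gamma_l,\ l\in S_t].$$
For each $i$, the vector $\sum_{l\notin S_t}H_{il}w_l\Gamma_l$ has law $\mathcal N(0,\|w_{S_t^c}\|^2I/p)$. Hence the random variable $f_{t+1}(w)-f_t(w)$ depends on $w$ only through $\|w\|^2$ and the ordered positions and values of the coordinates in $S_{t+1}$. There are at most $n^{C2^t}$ possibilities for these data.

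Coordinates outside $S_t$ have modulus at most $2^{1-t/2}$. By (7), $f_{t+1}(w)$ is a $2^{1-t/2}$-Lipschitz function of the columns indexed by $S_{t+1}\setminus S_t$. Gaussian concentration gives
$$\mathbb P\big(|f_{t+1}(w)-f_t(w)|>u\big)\le2\exp(-p2^tu^2/8).$$
Take $u=C\sqrt{\log n/p}$ with $C$ large. A union bound controls all increments with probability at least $1-n^{-20}$. There are $O(\log n)$ levels, and $f_0(w)=O(p^{-1/2})$. So $f(w)\le C\log^{3/2}n/\sqrt p\le C/\sqrt{\log n}$.

Given $E$, the real and imaginary parts of its vectors span a real subspace of dimension at most $2d$. Take a $\frac1{10}$-net of the unit sphere of that subspace, of bounded size. By Markov's inequality, all but $O(N/\sqrt{\log n})\le J/r$ indices have $\|\Phi_iw\|\in[0.9,1.1]$ on the whole net. For these indices, $\|\Phi_iw\|\ge\|w\|/2$ on the real subspace. Since $\Phi_i$ is real, the same holds on $E$.

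(ii) We use [BBvH23, Theorem 1.2] in the following form. Let $X$ be a centered real Gaussian matrix with at most $N$ rows and columns. Put $\sigma^2=\max(\|\mathbb EXX^T\|,\|\mathbb EX^TX\|)$, and let $v^2$ be the operator norm of the covariance matrix of the entries of $X$. Then
$$\mathbb E\|X\|\le2\sigma+C\sqrt{v\sigma}\,\log^{3/4}N .$$

Condition on $\Gamma$, and let $X$ be the real or imaginary part of $G$. Its rows are independent, so $\|\mathbb EXX^T\|\le\|\Gamma\|_F^2\le4n$ and $v\le\|\Gamma\|\le3\sqrt{n/p}$. By (7), $\|\mathbb EX^TX\|\le4N'$. Since $n\le N\le6n$, we get $\mathbb E\|X\|\le C\sqrt n$. The norm $\|X\|$ is a $\|\Gamma\|$-Lipschitz function of the vectors $g_i$. It therefore exceeds its mean by $\sqrt n$ with probability at most $e^{-cp}$. ∎

Lemma 10(ii) gives Proposition 5(a), because $\|A\|\le\|B\|\|G\|$.

### B.2 Avoiding a semialgebraic set

The next lemma turns a dimension count for one group into a bound that is uniform in $n$. It uses the following fact [YC04, Chapter 5]. A bounded semialgebraic set $Z$ of dimension $q$ can be covered by $C_Z\eta^{-q}$ balls of radius $\eta$, for every $\eta\le1$.

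**Lemma 11.** *Let $k\le d$, and let $Z\subset\mathbb F^{d\times k}$ be a fixed semialgebraic set of codimension at least $\nu>0$. There are $R,\eta>0$, depending only on $Z$, $\nu$ and $\varepsilon$, with the following property. Let $\mathcal Q$ be a fixed set of $n\times k$ matrices with orthonormal columns, contained in a real linear space of dimension at most $(1-4/r)J\nu$. On the event of Lemma 10, outside a further event of probability at most $e^{-J}$, every $Q\in\mathcal Q$ has at least $J/r$ groups $j$ with*
$$\|G_jQ\|_F\le R\qquad\text{and}\qquad\operatorname{dist}(G_jQ,Z)\ge\eta .$$

*Proof.* Put $K=\sqrt{2rC_0}$ and $R=K\sqrt k$, and let $\eta\le1$. By Lemma 10(ii), any matrix $X$ satisfies $\|G_jX\|_F\le K\|X\|_F$ for all but $J/2r$ groups. Choose a deterministic $(\eta/K)$-net of $\mathcal Q$, contained in $\mathcal Q$, with at most $(3R/\eta)^{(1-4/r)J\nu}$ points.

Let $Z_\eta$ be the $2\eta$-neighborhood of $Z\cap\{\|P\|_F\le R+1\}$. By the covering bound, its volume is $O_Z(\eta^\nu)$.

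Suppose $Q$ violates the conclusion, and let $Q'$ be the nearest net point. Apply the first observation to $X=Q$ and to $X=Q-Q'$. It follows that $G_jQ'\in Z_\eta$ for at least $(1-2/r)J$ groups.

Now fix $Q'$, and condition on matrices $\Phi_i$ that satisfy Lemma 10(i). The matrices $G_jQ'$ are independent. For all but $J/r$ groups, their rows are independent Gaussian vectors in $\mathbb F^k$ with covariance at least $I/4$. Each such matrix has bounded density, so it lies in $Z_\eta$ with probability at most $C_1\eta^\nu$. Take $\eta$ small enough that this is less than $1$. A union bound over the net and over sets of groups bounds the probability of a violation by
$$(3R/\eta)^{(1-4/r)J\nu}\;2^J\,(C_1\eta^\nu)^{(1-3/r)J}\le(C_2\,\eta^{\nu/r})^J .$$
The constants $C_1,C_2$ do not depend on $\eta$ or $n$. For small $\eta$ the bound is at most $e^{-J}$. ∎

We apply the lemma twice. By (2) and the choice of $r$,
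$$(1-4/r)(1-3/r)\,m\ge m-7m/r\ge m-\varepsilon n\ge\beta(n+s).\tag{8}$$

### B.3 Proof of part (c)

Let $Z$ be the set of $d\times d$ matrices of rank at most $r$. Its codimension is
$$\beta(d-r)^2\ge\beta d(d-2r)\ge db(1-3/r).$$
The space $\mathbb F^{n\times d}$ has real dimension $\beta nd$. By (8), Lemma 11 applies to all $Q$ with $d$ orthonormal columns. Since $(I-\Pi_j)G_jQ\in Z$, we have $\|\Pi_jG_jQ\|_F\ge\operatorname{dist}(G_jQ,Z)$. The average in (c) is therefore at least $\eta^2/r$.

### B.4 Proof of part (b)

For $P\in\mathbb F^{d\times2}$, define
$$\varphi(P)=\min_S\max_{i\le b}|B_iPSP^*B_i^*|,$$
where $S$ ranges over Hermitian $2\times2$ matrices over $\mathbb F$ with $\|S\|_F=1$. The function $\varphi$ is continuous, and $Z=\{\varphi=0\}$ is semialgebraic.

Every such $S$ is a nonzero real multiple of $O\operatorname{diag}(1,-t)O^*$, with $O$ unitary over $\mathbb F$ and $|t|\le1$. If $S$ witnesses $P\in Z$, then the columns $v,v'$ of $PO$ satisfy $|Bv|^2=t|Bv'|^2$. Given $(O,t,v')$, Lemma 1(i) confines $v$ to a subspace of dimension at most $r$. Hence $\dim Z\le5+\beta d+\beta r$, and the codimension of $Z$ is at least
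$$\beta(d-r)-5\ge b(1-3/r).$$

Let $\mathcal Q$ consist of the orthonormal pairs whose first vector lies in $\mathcal X$. They lie in $\mathcal X\times\mathbb F^n$, which has real dimension $\beta(s+n)$. By (8), Lemma 11 applies. By compactness, $\varphi\ge c$ on the set $\{\|P\|_F\le R,\ \operatorname{dist}(P,Z)\ge\eta\}$.

Given $x\in\mathcal X$ and $z\in\mathbb F^n$, choose $Q\in\mathcal Q$ whose range contains both. Write $zz^*-xx^*=QSQ^*$. Each of the groups supplied by Lemma 11 contains a row $i$ with
$$\|a_i^*Q\|\le R,\qquad\big||a_i^*z|^2-|a_i^*x|^2\big|\ge c\,\|zz^*-xx^*\|_F .$$
This gives at least $J/r=m/(br)$ rows.

Finally, rotate $x$ so that $x^*z\ge0$. Then
$$2\|zz^*-xx^*\|_F^2\ge\|z-x\|^2\|z+x\|^2\ge\tfrac12\operatorname{dist}(z,x)^2(\|z\|+\|x\|)^2 .$$
Taking $\Lambda$ large and then $\kappa$ small gives (a), (b) and (c) together. The total failure probability is at most $n^{-15}+2e^{-J}\le n^{-10}$. ∎

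## Appendix C. Proof of Propositions 6 and 7: local curvature and smoothness

Write $u_i=a_i^*z$, $\xi_i=a_i^*x$, $t_i=|u_i|-|\xi_i|$ and $\psi_i=\psi(|u_i|,|\xi_i|)$. Then
$$\psi_it_i\ge0,\qquad|\psi_i|\le\min(|t_i|,\lambda|\xi_i|).$$

**Curvature.** We may assume $h\ne0$. For $\xi_i\ne0$,
$$\operatorname{Re}\big(\overline{\operatorname{sgn}u_i}\;a_i^*h\big)=t_i+\tfrac12|\xi_i|\,|\operatorname{sgn}u_i-\operatorname{sgn}\xi_i|^2 .$$
The last term is at most $2|a_i^*h|^2/|\xi_i|$. Multiplying by $\psi_i$ gives
$$\psi_i\operatorname{Re}\big(\overline{\operatorname{sgn}u_i}\;a_i^*h\big)\ge\psi_it_i-2\lambda|a_i^*h|^2 .$$
This also holds when $\xi_i=0$, because then $\psi_i=0$.

For $i\in I$, (3) gives $|t_i|\le\Lambda\rho\|x\|=\lambda\kappa\|x\|/4$. It also gives $2|\xi_i|\ge\kappa\|x\|-|t_i|\ge\kappa\|x\|/2$. So $|t_i|\le\lambda|\xi_i|$. Since $\tanh w\ge\frac34w$ on $[0,1]$, we obtain $\psi_it_i\ge\frac34t_i^2\ge\frac34\kappa^2\|h\|^2$. Summing over all rows,
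$$\operatorname{Re}\,h^*\nabla\ell_{|Ax|}(z)\ge\tfrac34\kappa^3\|h\|^2-2\lambda\Lambda^2\|h\|^2=\tfrac12\kappa^3\|h\|^2 .$$

**Smoothness.** The first bound follows from $|\psi_i|\le|a_i^*h|$ and $\|A\|\le\Lambda\sqrt m$. For the second, let $y>0$ be a scalar and put $w=(u-y)/(\lambda y)$. Then
$$\partial_y\psi(u,y)=\lambda\tanh w-(1+\lambda w)\operatorname{sech}^2w,$$
which has modulus at most $3$. Since $\psi$ is continuous at $y=0$, it is $3$-Lipschitz in $y\geq 0$. The bound now follows from (1). ∎

## Appendix D. Proof of Theorem 9

Proposition 5(a) gives $0\preceq M\preceq\Lambda I$. Let the columns of $U$ be orthonormal eigenvectors for the $d$ smallest eigenvalues of $M$. Proposition 5(c) gives $\operatorname{tr}(U^*MU)\ge\kappa d$. So the $d$th smallest eigenvalue is at least $\kappa$.

For any $x$, apply Lemma 1(ii) to each $G_jx$ and sum the squares. This gives
$$(x^*Mx)^{1/2}\le C\delta\|x\|+C_\delta\operatorname{res}(x).$$
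Let $x'$ be the projection of $x$ onto the eigenvectors with eigenvalue at most $\kappa/2$. Then $\|x-x'\|^2\le2x^*Mx/\kappa$, and $x'$ lies in the range of $U$.

The matrix $U^*\Omega$ is a standard Gaussian $d\times d$ matrix. With probability at least $1-n^{-11}$ we therefore have $\|\Omega\|\,\|(U^*\Omega)^{-1}\|\le n^{13}$. Put $F=I-M/2\Lambda$ and
$$\zeta=(U^*\Omega)^{-1}U^*F^{-T_0}x' .$$
The vector $F^{T_0}\Omega\zeta$ lies in $W$, and it differs from $x'$ by $F^{T_0}(I-UU^*)\Omega\zeta$. Hence
$$\operatorname{dist}(x',W)\le n^{13}\left(\frac{1-\kappa/2\Lambda}{1-\kappa/4\Lambda}\right)^{T_0}\|x\|\le\delta\|x\| .$$
This proves the bound for $W$. In the real case, $C_\delta$ is independent of $\delta$ by Lemma 1.

For the grid, apply (4) to the pair consisting of $0\in\mathcal X$ and an arbitrary $x\in\mathbb F^n$. This gives
$$\kappa^2\|x\|\le\bar y+\operatorname{res}(x),\qquad\bar y\le\Lambda\|x\|+\operatorname{res}(x).\tag{9}$$
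If $\operatorname{res}(x)\le\bar y$, the projection of $x$ onto $W$ lies in the ball covered by $\mathcal G$. Then $\operatorname{dist}(x,\mathcal G)\le\operatorname{dist}(x,W)+\delta\bar y$. Otherwise the grid point $0$ is within $2\operatorname{res}(x)/\kappa^2$ of $x$. ∎

## Appendix E. Proof of Theorem 3

Work on the event of Proposition 5 for any fixed line $\mathcal X$. If $y=0$, return $\{0\}$ and use (9). Otherwise compute $W$ with $\delta=e^{-T}$, and put
$$e(x)=\operatorname{res}(x)+e^{-T}\bar y .$$
This function is positive and $\Lambda$-Lipschitz, and it tends to infinity with $\|x\|$. By Theorem 9 and (9), we may assume that $\operatorname{dist}(x,W)\le Ce(x)$ for all $x$.

**One round of sampling.** Draw $K$ indices independently and uniformly from $\{1,\dots,m\}$, where $K$ is a large constant. For each of the $2^K$ choices of signs, solve the sampled equations $a_i^Tz=\pm y_i$ by least squares over $z\in W$. We claim that there is a constant $C_1$ such that each fixed $x$ is *caught* with probability at least $3/4$. By this we mean that one of the $2^K$ points is within $C_1e(x)$ of $x$.

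Let $\|w\|_K$ be the root mean square of $a_i^Tw$ over the sample. By Markov's inequality, $\|w\|_K\le4\sqrt d\,\Lambda\|w\|$ on all of $W$ with probability at least $15/16$. By (3) with signal $0$, each unit $w$ has $|a_i^Tw|\ge\kappa$ for at least $\kappa m$ indices. Hoeffding's inequality then gives $\|w\|_K\ge\kappa^2/2$, except with probability $e^{-K\kappa^2/2}$. Apply this to a net of the unit sphere of $W$ with mesh $\kappa^2/(16\sqrt d\,\Lambda)$. For large $K$, with probability at least $7/8$,
$$\|w\|_K\ge\kappa^2\|w\|/4\qquad\text{for all }w\in W .$$

Let $x'$ be the projection of $x$ onto $W$, so that $\operatorname{res}(x')\le Ce(x)$. With probability at least $15/16$, the root mean square residual of $x'$ on the sample is at most $4\operatorname{res}(x')$. The least squares solution $z$ for the signs $\operatorname{sgn}(a_i^Tx')$ then satisfies $\|z-x'\|_K\le8\operatorname{res}(x')$. This proves the claim.

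**Pruning.** Given a closed set $\mathcal S\subset\mathbb R^n$, select points $x_1,x_2,\dots$ as follows. The point $x_j$ minimizes $e$ among the points $x\in\mathcal S$ that satisfy
$$\|x-x_i\|\ge3C_1e(x)\qquad\text{for all }i<j .$$
The values $e(x_j)$ are nondecreasing, so no single point can catch two selected points. A round thus catches at most $2^K$ of them, while each is caught with probability at least $3/4$. The selection therefore stops after at most $2^{K+1}$ steps. For $x\in\mathcal S$, consider the first step at which $x$ becomes ineligible. It gives an $x_i$ with
$$\|x-x_i\|<3C_1e(x),\qquad e(x_i)\le e(x).\tag{10}$$

**The algorithm.** Run $\lceil C\log n\rceil$ independent rounds. Prune the finite set of points that they produce, and return the result as $\mathcal L$. Then $|\mathcal L|\le2^{K+1}$. The cost is dominated by that of computing $W$.

For the analysis, also prune $\mathcal S=\mathbb R^n$. With probability at least $1-n^{-11}$, each of the selected points is caught in some round. By (10), every $x\in\mathbb R^n$ is then within $4C_1e(x)$ of a produced point $z$. Since $e$ is Lipschitz, $e(z)\le Ce(x)$. Applying (10) to the produced set gives a point of $\mathcal L$ within $3C_1e(z)$ of $z$. Hence
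$$\min_{z'\in\mathcal L}\|z'-x\|\le Ce(x),$$
and (9) gives $e(x)\le2\operatorname{res}(x)+\Lambda e^{-T}\|x\|$. ∎
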